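# Sharp Stability Exponents for the Reconstruction of Extended Exponential Sums with Separated Frequencies from their Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stably an extended exponential sum $y(t)=\sum_{j=1}^M p_j(t)\,e^{i\omega_jt}$, $\deg p_j<m_j$, can be reconstructed from its Fourier coefficients on $[0,1]$ when the multiplicities $m_j$ are unbounded. Let $\varepsilon>0$. We assume that the $\omega_j$ are real and that $\sum_{k\ne j}m_k^2|\omega_j-\omega_k|^{-2}\le\delta^2$ for all $j$, with $\delta=\delta(\varepsilon)$ small. If the frequencies are known and all Fourier coefficients are given with an $\ell^2$ error, then the optimal error amplification for the $j$th term lies between $C^{-1}e^{(1-\varepsilon)S_j}$ and $Ce^{(1+\varepsilon)S_j}$, where $C$ depends only on $\varepsilon$. Here $S_j$ is the height of the mountain pass of $\operatorname{Im}R$, $R(z)=\sum_k m_k^2/(\omega_k-z)$, between $\omega_j$ and the other poles. The lower bound applies to every method and every set of Fourier coefficients. For multiplicities at most $m$ and gaps at least $\Delta\gg m$, the worst exponent is $\pi m^2/\Delta$. The result extends to weak damping and to clusters of frequencies. For the first-order sensitivity of the frequencies we find a smaller exponent, of order $m^3/\Delta^2$.

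**Keywords:** extended exponential sums, Fourier coefficients, condition number, Ingham inequality, critical values of rational functions.

**AMS classification:** 30D15, 41A20, 42A16, 42C15, 94A12.

## 1 Introduction

Derevianko and Plonka [8] showed that an extended exponential sum
$$y(t)=\sum_{j=1}^M y_j(t),\qquad y_j(t)=\Big(\sum_{l=0}^{n_j}\gamma_{j,l}\,t^l\Big)e^{2\pi\lambda_jt},$$
of order $N=\sum_j(n_j+1)$ can be recovered from $2N+2$ Fourier coefficients on $[0,P]$, provided that these include the indices of all $P$-periodic terms. Their method uses rational interpolation, admits arbitrary multiplicities, and is proposed as a stable alternative to Prony's method; see also [9]. In this paper we determine how much stability any method can achieve as the multiplicities grow.

We begin with the quantities to be studied. We rescale to $[0,1]$ and put $\omega_j=-2\pi i\lambda_jP$ and $m_j=n_j+1$. For the moment let the $\omega_j$ be real. The coefficients $\gamma_{j,l}$ are badly conditioned already for $M=1$, because of the monomial basis. We therefore ask only for the terms $y_j$ as functions in $L^2[0,1]$. The relevant *condition number* is
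$$\kappa_j=\sup_y\frac{\|y_j\|}{\|y\|},$$
where the supremum is over all nonzero sums with the given frequencies and degree bounds.

For simple, sufficiently separated frequencies, $\kappa_j$ is bounded by Ingham's inequality [12]. Bounded multiplicities and clusters are treated in [2]. For discrete samples, Batenkov [3] bounded the sensitivity of the parameters of extended sums, and Batenkov, Diederichs, Goldman and Yomdin [4] proved that distant clusters span nearly orthogonal spaces. The constants in these results depend on the multiplicities. The singular value estimates in [5] are accurate up to factors exponential in the cluster size, and such factors exceed the whole effect studied here. Shah and Urschel [16] obtained exact exponential rates for square Vandermonde matrices with simple nodes.

Exponents that are quadratic in the degree are known for a single polynomial, observed at equispaced points [7, 15] or through truncated Fourier data [1]. The first of these problems is related to equispaced frequencies by Poisson summation. Unbounded multiplicities have also been studied in the Fock space [6] and in the Carleson–Vasyunin theory of model subspaces [13]. To our knowledge, the exponential rate of $\kappa_j$ for a general configuration has not been determined.

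Our goal is a two-sided estimate for each individual configuration. The answer is given by the rational function
$$R(z)=\sum_{k=1}^M\frac{m_k^2}{\omega_k-z}.$$
Let $S_j$ be the highest level at which one can pass from $\omega_j$ to another pole inside the set $\{\operatorname{Im}R>s\}$. We prove that
$$C^{-1}e^{(1-\varepsilon)S_j}\le\kappa_j\le C\,e^{(1+\varepsilon)S_j}\tag{1.1}$$
whenever all numbers $\eta_j^2=\sum_{k\neq j}m_k^2|\omega_j-\omega_k|^{-2}$ are at most $\delta^2$. The constants $\delta$ and $C$ depend only on $\varepsilon$, and not on the number of terms or the multiplicities. The largest $S_j$ is the largest imaginary part of a critical value of $R$.

For equal multiplicities $m$ and minimal gap $\Delta$, the hypothesis says that $\Delta$ is at least a large constant times $m$. In this range the terms can be separated stably only if $\Delta\gtrsim m^2$, and the worst exponent is $\pi m^2/\Delta$. The frequencies behave better. To first order, they are as well conditioned as for isolated terms, up to a constant, as soon as $\Delta\gtrsim m^{3/2}$. For unequal multiplicities, an example built from Farey fractions shows that stability cannot be decided by looking at pairs of terms.

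The upper bound combines the rational structure of the Fourier transform of $y$ with integration over level curves, an idea going back to Carleson; see [11, 13]. It uses a multiplier obtained by a standard discretization of a Riesz measure, compare [14]. For the lower bound we estimate the derivative of a function that is close to $1$ near $\omega_j$ and close to $0$ near the other frequencies. This step is modelled on the potential-theoretic treatment of the second main theorem by Eremenko and Sodin [10].

**Outline.** In Section 2 we fix the assumptions and study the level sets of $\operatorname{Im}R$. Section 3 contains two lemmas on entire functions with zeros of high multiplicity. In Section 4 we prove (1.1) and give examples. Section 5 treats the frequencies, and Section 6 contains final remarks.

**Notation.** We write $\mathbb C_\pm$ for the open upper and lower half-planes and $H^2(\mathbb C_\pm)$ for their Hardy spaces. The Poisson integral of $\Phi$ in $\mathbb C_+$ is $\mathcal P\Phi$. The symbol $\|\cdot\|$ is the norm of $L^2[0,1]$ for functions of $t$, and of $L^2(\mathbb R)$ otherwise. We put $c_k(y)=\int_0^1y(t)e^{-2\pi ikt}\,dt$. The *transform* of a compactly supported $f\in L^2$ is $F(z)=\int f(t)e^{izt}\,dt$.

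## 2 Condition Numbers and an Associated Rational Function

Let $M\ge2$, let $\omega_1,\dots,\omega_M$ be distinct real numbers, and let $m_1,\dots,m_M\in\mathbb N$. For each $j$ let $Z_j$ be a multiset of $m_j$ complex numbers, and put $q_j(z)=\prod_{\zeta\in Z_j}(z-\zeta)$. Let $E_j$ be the span of the functions $t^le^{i\zeta t}$, where $\zeta\in Z_j$ and $l$ is less than the multiplicity of $\zeta$. The configuration is *confluent* if each $Z_j$ consists of $m_j$ copies of $\omega_j$. Put
$$d_{jk}=|\omega_j-\omega_k|,\qquad \eta_j^2=\sum_{k\ne j}\frac{m_k^2}{d_{jk}^2},\qquad\eta=\max_j\eta_j .$$
We call the configuration *$\delta$-admissible* if

1. $\eta\le\delta$;
2. $|\zeta-\omega_j|\le\delta m_j$ for all $j$ and all $\zeta\in Z_j$.

Condition (2) allows weak damping and nearly colliding frequencies.

Throughout, $\varepsilon>0$ is smaller than a suitable absolute constant, and the configuration is $\delta$-admissible with $\delta$ sufficiently small in terms of $\varepsilon$. The letter $c$ denotes absolute positive constants, and $C$ denotes constants depending only on $\varepsilon$. Both may change from line to line. Since $\varepsilon$ is arbitrary, it suffices to prove the theorems with $c\varepsilon$ or $c\varepsilon^{1/3}$ in place of $\varepsilon$.

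We have $d_{jk}\ge\max(m_j,m_k)/\eta$, so the discs $D_j=\{|z-\omega_j|<m_j/\varepsilon\}$ are disjoint. If $\omega_j$ is nearest to $z$ among $\omega_1,\dots,\omega_M$, then $|z-\omega_k|\ge d_{jk}/2$, and hence
$$\sum_{k\ne j}\frac{m_k^2}{|z-\omega_k|^2}\le4\eta^2.\tag{2.1}$$
This holds in particular for $|z-\omega_j|\le m_j/(2\eta)$.

Every $y\in E:=E_1\oplus\dots\oplus E_M$ has a unique representation $y=\sum_jy_j$ with $y_j\in E_j$. We put $\kappa_j=\sup_{y\in E\setminus\{0\}}\|y_j\|/\|y\|\ge1$.

**Lemma 2.1.** *Suppose that a method knows $E_1,\dots,E_M$ and receives numbers $\tilde c_k$ with $\sum_{k\in\mathbb Z}|\tilde c_k-c_k(y)|^2\le\sigma^2$ for an unknown $y\in E$. The smallest possible worst-case $L^2$ error in recovering $y_j$ is $\kappa_j\sigma$.*

*Proof.* Choose $y$ with $\|y\|=\sigma$ and $\|y_j\|=\kappa_j\sigma$. By Parseval's identity, the zero sequence is admissible data for both $y$ and $-y$. This gives the lower bound. It is attained by projecting the data orthogonally onto $E$ and taking the $j$th term. ∎

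The lower bound clearly persists if fewer coefficients are given or the frequencies are unknown.

For $z\in\mathbb C_+$ let
$$u_j(z)=\frac{m_j^2\operatorname{Im}z}{|z-\omega_j|^2},\qquad u=\sum_ju_j=\operatorname{Im}R,\qquad v_j=u-u_j .$$
For $s>0$, the set $\{u_j>s\}$ is a disc of diameter $m_j^2/s$ tangent to $\mathbb R$ at $\omega_j$. Let $\Omega_j(s)$ be the component of $\{u>s\}$ that contains it, and define
$$S_j=\sup\{s>0:\ \Omega_j(s)=\Omega_k(s)\text{ for some }k\ne j\}.$$

**Lemma 2.2.**

(a) *We have $\min(u_j,v_j)\le S_j$ in $\mathbb C_+$.*

(b) *We have $m_jm_k/d_{jk}\le S_j\le4\eta m_j$ for $k\neq j$.*

(c) *For $s>S_j$, the function $R$ maps $\Omega_j(s)$ conformally onto $\{\operatorname{Im}w>s\}$. Moreover,*
$$\max_jS_j=\max\{\operatorname{Im}R(\zeta):R'(\zeta)=0\}.$$

*Proof.* Every component of $\{u>s\}$ is one of the $\Omega_k(s)$. Otherwise $u$ would be bounded by $Ms$ on this bounded component and equal to $s$ on its boundary, apart from finitely many points. This contradicts the maximum principle. The same argument applies to $v_j$.

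(a) If $u_j(z)>s$ and $v_j(z)>s$, then $z\in\Omega_j(s)$, and the component of $\{v_j>s\}$ containing $z$ contains a disc $\{u_k>s\}$ with $k\ne j$. Thus $s\le S_j$.

(b) The discs $\{u_j>s\}$ and $\{u_k>s\}$ intersect if $s<m_jm_k/d_{jk}$. The semicircle $|z-\omega_j|=m_j/(2\eta)$ separates $\omega_j$ from the other poles, and on it (2.1) gives $u\le8\eta^2\operatorname{Im}z\le4\eta m_j$.

(c) The function $R$ has degree $M$ and maps each component of $\{u>s\}$ properly onto $\{\operatorname{Im}w>s\}$. For large $T$, the point $iT$ has one preimage close to each $\omega_k$, and this preimage lies in $\{u_k>s\}$. So the degree of $R$ on $\Omega_j(s)$ is the number of indices $k$ with $\Omega_k(s)=\Omega_j(s)$. This proves the first assertion. Since a half-plane is simply connected, a component contains a critical point exactly when its degree exceeds one. This proves the second. ∎

A measure $\mu$ on $\mathbb C_+$ has *Carleson constant* at most $K$ if $\mu(I\times(0,|I|])\le K|I|$ for all intervals $I$. Carleson's theorem [11, Chapters I and II] states that then
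$$\int|\mathcal P\Phi|^2\,d\mu\le cK\|\Phi\|^2,\qquad\Phi\in L^2(\mathbb R).\tag{2.2}$$
In particular, (2.2) applies to functions in $H^2(\mathbb C_+)$. Arc length on the upper semicircles of disjoint discs with real centers has Carleson constant at most $c$.

**Lemma 2.3.** *Let $s\ge(1+\varepsilon)S_j$ for all $j$ in an index set $J$. Then the curves $\partial\Omega_j(s)\cap\mathbb C_+$, $j\in J$, are disjoint, and arc length on their union has Carleson constant at most $12\pi/\varepsilon$.*

*Proof.* For $s'$ slightly less than $s$, the curves lie in the distinct components $\Omega_j(s')$. Apply the Schwarz–Pick lemma to the inverse of $R$ on $\Omega_j(s')$ and let $s'\downarrow S_j$. On $\partial\Omega_j(s)\cap\mathbb C_+$ this gives
$$|R'(z)|\operatorname{Im}z\ge s-S_j\ge\varepsilon s/2 .$$
The function $\min(u,s)$ is positive and superharmonic, and $-\Delta\min(u,s)$ is the measure $|R'(z)||dz|$ on $\{u=s\}$. By the Riesz decomposition,
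$$\int_{\{u=s\}}\log\Big|\frac{z-\bar a}{z-a}\Big|\,|R'(z)||dz|\le2\pi s,\qquad a\in\mathbb C_+.$$
Let $a$ be the midpoint of the upper side of $I\times(0,|I|]$. In this square the logarithm is at least $2\operatorname{Im}z\operatorname{Im}a/|z-\bar a|^2\ge\operatorname{Im}z/(3|I|)$. The assertion follows. ∎

## 3 Entire Functions with Zeros of High Multiplicity

In this section and in Section 4.1 we also allow $M=1$, with $\eta=0$. Both lemmas below use the function
$$g(z)=|\operatorname{Im}z|+\log\Big|\frac{1+\sqrt{1-z^2}}{z}\Big|-\operatorname{Re}\sqrt{1-z^2},$$
with the principal root, which is familiar from Debye's asymptotics of Bessel functions. It is symmetric under conjugation and extends continuously by zero to the real rays $|x|\ge1$. Differentiation shows that, for $z\in\mathbb C_+$ with $|z|>1$, it is the imaginary part of the primitive
$$-\frac1{2z}-\frac1{24z^3}-\dots\qquad\text{of}\qquad1-\sqrt{1-z^{-2}} .$$
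The coefficients are real, so $g(z)=\frac{|\operatorname{Im}z|}{2|z|^2}\big(1+O(|z|^{-2})\big)$ for $|z|\ge2$.

On $(-1,1)$ we have $g(x)=\operatorname{artanh}\sqrt{1-x^2}-\sqrt{1-x^2}\ge0$. Hence $g\ge0$ everywhere, by the minimum principle in $\mathbb C_\pm$. The function $g+\log|z|$ is continuous and bounded below, so $g(z)\ge\log(\varepsilon/|z|)$ for small $\varepsilon$.

For $m,\theta>0$ put $g_{m,\theta}(z)=m\,g\big(\frac{\theta z}{2m}\big)$. Computing the jump of the normal derivative across $\mathbb R$, we obtain
$$\Delta g_{m,\theta}=\theta\, b\Big(\frac{\theta x}{2m}\Big)dx-2\pi m\,\delta_0,\qquad b(x)=1-\sqrt{(1-x^{-2})_+}.\tag{3.1}$$
Here $dx$ is Lebesgue measure on $\mathbb R$, $\delta_0$ is the unit mass at $0$, and $0\le b\le\min(1,x^{-2})$. Moreover,
$$g_{m,\theta}(z)=\frac{m^2|\operatorname{Im}z|}{\theta|z|^2}\Big(1+O\Big(\frac{m^2}{\theta^2|z|^2}\Big)\Big),\qquad|z|\ge4m/\theta.\tag{3.2}$$

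We first show that prescribed zeros force a transform to be small.

**Lemma 3.1.** *Let the transform $F$ of $f\in L^2[0,1]$ be divisible by $q_k$ for all $k\in J$. Then there is $\Phi\in L^2(\mathbb R)$ with $\|\Phi\|\le C\|f\|$ such that, for $z\in\mathbb C_+\setminus\bigcup_{k\in J}D_k$,*
$$|F(z)|\exp\Big((1-c\varepsilon)\sum_{k\in J}u_k(z)\Big)\le\mathcal P\Phi(z)\le\frac{C\|f\|}{\sqrt{\operatorname{Im}z}}.$$

*Proof.* Put $\theta=1+\varepsilon$, $m_k'=(1-\varepsilon)m_k$ and $I_k=\{x\in\mathbb R:|x-\omega_k|<2m_k'/\theta\}$. Let $G_k$ be the Green function of the domain $V_k=(\mathbb C\setminus\mathbb R)\cup I_k$, and define
$$h_k(z)=g_{m_k',\theta}(z-\omega_k)-m_k'G_k(z,\omega_k)+\sum_{\zeta\in Z_k}G_k(z,\zeta).$$
This function vanishes on $\mathbb R\setminus I_k$ and at infinity. By (3.1), its Laplacian in $V_k$ is $\theta\,dx-2\pi\sum_{\zeta\in Z_k}\delta_\zeta$.

For $z\in\mathbb C_+\setminus D_k$, the function $G_k(z,\cdot)$ is positive and harmonic in the disc of radius $m_k$ about $\omega_k$. Harnack's inequality gives $G_k(z,\zeta)\ge(1-\varepsilon)G_k(z,\omega_k)$ for $\zeta\in Z_k$. With (3.2) we get
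$$h_k\ge(1-c\varepsilon)u_k\quad\text{in }\mathbb C_+\setminus D_k.\tag{3.3}$$

Let $H$ be the transform of a function in $L^2[0,\theta]$, and let $H$ be divisible by $q_k$. Then
$$\log|H(z)e^{-i\theta z/2}|-\tfrac\theta2|\operatorname{Im}z|+h_k(z)$$
is subharmonic and bounded above in $V_k$. The maximum principle yields $|H(x)|e^{h_k(x)}\le\sup_{\mathbb R}|H|\le\|H\|$ for real $x$.

For fixed $x$ we apply this to $H(z)=F(z)\psi(z-x)$, where $\psi(z)=\varepsilon^{-1}\int_0^\varepsilon e^{izt}dt$. Since the $I_k$ are disjoint, the function $\Phi=|F|\exp\sum_{k\in J}h_k$ satisfies
$$\Phi(x)^2\le\int_{\mathbb R}|F(x')\psi(x'-x)|^2\,dx'.$$
Integration over $x$ gives $\|\Phi\|\le\|\psi\|\|F\|\le C\|f\|$.

Finally, $\Phi$ is bounded and continuous in $\overline{\mathbb C_+}$ and subharmonic in $\mathbb C_+$, because the zeros of $F$ cancel the poles of the $h_k$. Hence $\Phi\le\mathcal P\Phi$. Now (3.3) gives the first inequality, and the Cauchy–Schwarz inequality gives the second. ∎

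Conversely, there is a function with these zeros that is not much smaller than Lemma 3.1 requires.

**Lemma 3.2.** *There are an entire function $W$, divisible by all $q_k$, and a set $X\subset\mathbb R$ with at most $2+|I|/(2\pi)$ points in any interval $I$, such that for all $z\in\overline{\mathbb C_+}$*
$$|W(z)|\le C,\qquad|e^{-i\bar z}W(\bar z)|\le C.$$
*Both quantities are at least $C^{-1}e^{-(1+c\varepsilon)u(z)}$ on*
$$U=\Big\{z\in\mathbb C_+\setminus\bigcup_kD_k:\ \operatorname{dist}(z,X)\ge\tfrac12\Big\}.$$

*Proof.* 1. Now put $\theta=1-\varepsilon$, $l_k=\lceil\varepsilon m_k\rceil$, $m_k'=m_k+l_k\le2m_k$ and $g_k(z)=g_{m_k',\theta}(z-\omega_k)$. By (3.1), the function $\varphi=\frac12|\operatorname{Im}z|-\sum_kg_k$ satisfies
$$\frac{\Delta\varphi}{2\pi}=\sum_km_k'\delta_{\omega_k}+\nu(x)\,dx,\qquad2\pi\nu(x)=1-\theta\sum_kb\Big(\frac{\theta(x-\omega_k)}{2m_k'}\Big).$$
By (2.1), the last sum is at most $1+c\eta^2$. Thus $\varepsilon/2\le2\pi\nu\le1$.

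Partition $\mathbb R$ into intervals $L_n$ with $\int_{L_n}\nu=1$. Their lengths lie between $2\pi$ and $4\pi/\varepsilon$. Let $x_n=\int_{L_n}x\,\nu(x)\,dx$, $X=\{x_n\}$ and
$$\varphi_1(z)=\sum_n\int_{L_n}\big(\log|z-x_n|-\log|z-x|\big)\nu(x)\,dx .$$
By the choice of $x_n$, the linear term of the Taylor expansion at $x_n$ integrates to zero. So the $n$th summand has modulus at most $C\operatorname{dist}(z,L_n)^{-2}$. At most two intervals have distance less than one from $z$, and their summands equal $\log|z-x_n|$ up to an error $C$. Therefore $\varphi_1\le C$ everywhere, and $\varphi_1\ge-C$ where $\operatorname{dist}(z,X)\ge\frac12$.

The Riesz measure of $\varphi+\varphi_1$ is $\sum_km_k'\delta_{\omega_k}+\sum_n\delta_{x_n}$. Hence $\varphi+\varphi_1=\log|W_0|$ for an entire function $W_0$.

2. We move zeros from $\omega_k$ to $Z_k$; this step is void in the confluent case. Let $Q(w)=\prod_{\zeta\in Z_k}(1-(\zeta-\omega_k)w)$, and let $T$ be the Taylor polynomial of degree $l_k$ of $1/Q$ at $0$. Put
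$$A_k(z)=(QT)\Big(\frac1{z-\omega_k}\Big).$$
Then $(z-\omega_k)^{m_k'}A_k(z)$ is a polynomial divisible by $q_k$.

The Taylor coefficients of $1/Q$ are majorized by those of $(1-\delta m_kw)^{-m_k}$. On $|w|=1/(2\delta m_k)$ we therefore have $|T|\le2^{m_k}$ and $|Q|\le(3/2)^{m_k}$, so $|QT-1|\le4^{m_k}$. Also, $QT-1$ vanishes to order at least $l_k+1\ge2$ at $0$. If $2\delta/\varepsilon\le4^{-1/\varepsilon}$, the Schwarz lemma gives
$$|A_k(z)-1|\le4^{m_k}\Big(\frac{2\delta m_k}{|z-\omega_k|}\Big)^{l_k+1}\le\frac12\Big(\frac{\varepsilon m_k}{|z-\omega_k|}\Big)^2,\qquad|z-\omega_k|\ge\varepsilon m_k.\tag{3.4}$$
For $|z-\omega_k|<\varepsilon m_k$, the maximum principle and the bound $g(z)\ge\log(\varepsilon/|z|)$ give
$$|A_k(z)|\le\tfrac32\big(\varepsilon m_k/|z-\omega_k|\big)^{m_k'}\le\tfrac32e^{g_k(z)}.\tag{3.5}$$

3. Let $W=e^{iz/2}W_0\prod_kA_k$. It is entire and divisible by all $q_k$. The expression
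$$\varphi_1-\sum_kg_k+\sum_k\log|A_k|$$
equals $\log|W|$ in $\mathbb C_+$ and $\log|e^{-iz}W|$ in $\mathbb C_-$. It is at most $C$ by (2.1), (3.4) and (3.5).

Outside $\bigcup_kD_k$, the sum $\sum_k\log|A_k|$ is bounded in modulus. For $z\in\mathbb C_+$ outside these discs, (3.2) gives
$$\sum_kg_k(z)\le(1+c\varepsilon)u(z)+c\sum_k\frac{m_k\operatorname{Im}z}{|z-\omega_k|^2}.$$
The $k$th term of the last sum is at most $2\int_{|x-\omega_k|<m_k}\operatorname{Im}z\,|z-x|^{-2}dx$. These intervals are disjoint, so the sum is at most $2\pi$. Since $\varphi_1$ and the $g_k$ are symmetric under conjugation, both lower bounds follow. ∎

## 4 Recovery of the Terms of Extended Exponential Sums

### 4.1 Representation of the Terms via Rational Functions

For $y\in E$ let $r$ be the rational function that equals $i\int_0^\infty y(t)e^{-izt}dt$ when $\operatorname{Im}z$ is sufficiently negative. For example, $y=e^{i\zeta t}$ gives $r=1/(z-\zeta)$. The denominator of $r$ divides $\prod_kq_k$, we have $r(\infty)=0$, and $y_j(t)$ is the sum of the residues of $e^{izt}r(z)$ in $Z_j$. If $r^*$ is the corresponding function for $y(\cdot+1)$, then
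$$\hat y(z):=i\int_0^1y(t)e^{-izt}dt=r(z)-e^{-iz}r^*(z).\tag{4.1}$$
At the points $z=2\pi k$ this is the rational structure of the Fourier coefficients used in [8].

Let $B$ be a disc centered at $\omega_j$ with radius $\rho\in[m_j/\varepsilon,m_j/(2\eta)]$. Let $F$ be the transform of a compactly supported $f\in L^2(\mathbb R)$. We integrate $Fr$ over $\partial B$, insert (4.1) on the lower semicircle, and use that $F\hat y$ is entire. This gives
$$2\pi i\int f\,y_j\,dt=\int_{\partial B\cap\mathbb C_+}Fr\,dz+\int_{\partial B\cap\mathbb C_-}e^{-iz}Fr^*\,dz+\int_{B\cap\mathbb R}F\hat y\,dx.\tag{4.2}$$

We call $\rho$ *regular* if both points $\omega_j\pm\rho$ have distance at least $\frac12$ from $X$. Then $\partial B\cap\mathbb C_+\subset U$. Every interval $[\rho_0,2\rho_0]$ with $\rho_0\ge7$ contains a regular radius, since the other radii in it have measure at most $4+(\rho_0+1)/\pi<\rho_0$.

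**Lemma 4.1.** *For each $y\in E$ there are $H_1,H_2\in H^2(\mathbb C_+)$ with norms at most $C\|y\|$ such that*
$$|r(z)|\le|H_1(z)|e^{(1+c\varepsilon)u(z)},\qquad|r^*(\bar z)|\le|H_2(z)|e^{(1+c\varepsilon)u(z)},\qquad z\in U.$$

*Proof.* By Lemma 3.2, the functions $Wr$ and $e^{-iz}Wr^*$ are entire and belong to $H^2(\mathbb C_+)$ and $H^2(\mathbb C_-)$, respectively. They are therefore orthogonal in $L^2(\mathbb R)$. Their difference is $W\hat y$, so each has norm at most $C\|y\|$. It remains to use the lower bounds of Lemma 3.2 and to reflect the second function. ∎

### 4.2 The Upper Bound

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that, for every $\delta$-admissible configuration, every nonempty index set $J$ and every $y\in E$,*
$$\Big(\sum_{j\in J}\|y_j\|^2\Big)^{1/2}\le C\exp\Big((1+\varepsilon)\max_{j\in J}S_j\Big)\|y\| .$$
*In particular, $\kappa_j\le Ce^{(1+\varepsilon)S_j}$.*

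*Proof.* Put $s=1+(1+2\varepsilon)\max_{j\in J}S_j$. For each $k$ choose a disc $B_k$ centered at $\omega_k$ with a regular radius in $[m_k/\varepsilon,2m_k/\varepsilon]$. These discs are disjoint. On $\overline{B_k}\cap\mathbb C_+$ we have $u_k\ge\frac{\varepsilon^2}4\operatorname{Im}z$ and $v_k\le4\eta^2\operatorname{Im}z$, and so
$$u\le(1+\varepsilon)u_k\quad\text{on }\overline{B_k}\cap\mathbb C_+ .\tag{4.3}$$

Let $j\in J$. The set $\Omega_j(s)$ meets no $B_k$ with $k\ne j$. Indeed, by (4.3) a common point would lie in $\Omega_j(s')\cap\Omega_k(s')$ with $s'=s/(1+\varepsilon)>S_j$.

Consider the contour
$$\Gamma_j=\mathbb C_+\cap\partial\big(B_j\cup\Omega_j(s)\big).$$
It consists of finitely many arcs of $\partial B_j$ and of $\partial\Omega_j(s)$, and it avoids all $D_k$. On arcs of the first kind we have $u_j\le s$, so $u\le(1+\varepsilon)s$ by (4.3). On arcs of the second kind, (2.1) gives
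$$1\le s=u\le(\varepsilon^2+4\eta^2)\operatorname{Im}z\le\operatorname{Im}z .$$
Thus $\Gamma_j\subset U$, and $u\le(1+\varepsilon)s$ on $\Gamma_j$. By Lemma 2.3, the sum of the arc length measures of all $\Gamma_j$, $j\in J$, has Carleson constant at most $C$.

We apply (4.2) with $B=B_j$ and $f=\bar y_j$ on $[0,1]$. The functions $r$ and $r^*$ have no poles outside $\bigcup_kD_k$. By Cauchy's theorem we may therefore replace the two semicircles by $\Gamma_j$ and its mirror image. Both $F$ and $e^{iz}\overline{F(\bar z)}$ lie in $H^2(\mathbb C_+)$ and have norm $\sqrt{2\pi}\,\|y_j\|$. Lemma 4.1, the Cauchy–Schwarz inequality and (2.2) now give
$$\|y_j\|^2\le Ce^{(1+c\varepsilon)s}\|y_j\|\Big(\|H_1\|_{L^2(\Gamma_j)}+\|H_2\|_{L^2(\Gamma_j)}+\|\hat y\|_{L^2(B_j\cap\mathbb R)}\Big).$$
We divide by $\|y_j\|$, square, sum over $j\in J$, and apply (2.2) to $H_1$ and $H_2$. ∎

### 4.3 The Lower Bound

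**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that, for every $\delta$-admissible configuration and every $j$,*
$$\kappa_j\ge C^{-1}e^{(1-\varepsilon)S_j}.$$

*Proof.* Write $S=S_j$, $\kappa=\kappa_j$ and $v=v_j$. Since $\kappa\ge1$, we may assume $S\ge1$. On $\mathbb C_+$ we use the coordinate
$$w=\xi+i\beta=\frac{m_j^2}{S(\omega_j-z)}\in\mathbb C_+,$$
in which $u_j=S\beta$.

1. *A path of bounded extent.* By the definition of $S$, the set $\{u>(1-\varepsilon)S\}$ contains a polygonal path from $\{\beta>1\}$ to a point near some $\omega_k$, $k\neq j$, at which $\beta<\varepsilon$. A part $\gamma_0$ of this path runs inside the strip $\varepsilon\le\beta\le1$ from a point $w_0=\xi_0+i\varepsilon$ to the line $\beta=1$. We claim that the rectangle
$$Q_0=\{|\xi-\xi_0|\le2/\varepsilon,\ \varepsilon\le\beta\le1\}$$
contains a path $\gamma$ from $w_0$ to its upper side on which $u\ge(1-2\varepsilon)S$.

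This is clear if $\gamma_0\subset Q_0$. Otherwise, before leaving $Q_0$, the path $\gamma_0$ contains an arc that crosses one half of $Q_0$ between its vertical sides. Let $\xi=\xi_1$ be the middle line of this half. Consider the vertical segment from the highest point of the arc on this line to $\xi_1+i$. If it is not a single point, its interior lies in a domain bounded by parts of the arc, of the upper side and of the two vertical sides. On the boundary of this domain, the harmonic function
$$u/S+\varepsilon^2\big((\xi-\xi_1)^2+1-\beta^2\big)$$
is at least $1-\varepsilon$. Hence $u\ge(1-\varepsilon-\varepsilon^2)S$ on the segment. We obtain $\gamma$ by following $\gamma_0$ and then the segment.

2. *Two larger rectangles.* With $T=\varepsilon^{-2}$ put
$$Q_1=\{|\xi-\xi_0|\le T,\ \varepsilon\le\beta\le T\},\qquad Q_2=\{|\xi-\xi_0|\le2T,\ \varepsilon/2\le\beta\le2T\}.$$
We check that $Q_2$ avoids all discs $D_k$.

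At $w_0$ we have $v\ge(1-2\varepsilon)S>u_j$, whereas (2.1) gives $v\le u_j$ for $|z-\omega_j|\le m_j/(2\eta)$. Thus $|w_0|<2\eta m_j/S$. Since $S\le4\eta m_j$, it follows that $|w|\le(2+16T)\eta m_j/S$ on $Q_2$. For small $\delta$ this implies $|z-\omega_j|\ge m_j/\varepsilon$.

On $D_k\cap\mathbb C_+$ with $k\ne j$, Lemma 2.2(b) gives
$$u_j\le\frac{4m_j^2m_k}{\varepsilon d_{jk}^2}\le\frac{4\eta}\varepsilon S<\frac{\varepsilon S}2 .$$
So $\beta<\varepsilon/2$ there.

3. *A separating function.* Let $a\in\mathbb C_+$ be the point with coordinate $\xi_0+i$. Then $\operatorname{Im}a=S|a-\omega_j|^2/m_j^2\ge1$. The function $f_0(t)=e^{-i\bar at}$ on $[0,1]$ and its transform satisfy
$$\|f_0\|\le(\operatorname{Im}a)^{-1/2},\qquad|F_0(z)|=\frac{|e^{i(z-\bar a)}-1|}{|z-\bar a|}\ge\frac1{2|z-\bar a|}\quad(z\in\mathbb C_+).$$
The quantity $|z-\bar a|^2/(\operatorname{Im}z\operatorname{Im}a)$ is invariant under automorphisms of $\mathbb C_+$, so it is at most $C$ on $Q_2$. Hence $\|f_0\|/\sqrt{\operatorname{Im}z}\le C|F_0(z)|$ on $Q_2$.

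The functional $y\mapsto\int_0^1f_0y_j\,dt$ on $E$ has norm at most $\kappa\|f_0\|$. Thus it equals $y\mapsto\int_0^1f_1y\,dt$ for some $f_1$ with $\|f_1\|\le\kappa\|f_0\|$. The transform $F_1$ is divisible by $q_k$ for $k\ne j$, and $F_1-F_0$ is divisible by $q_j$. By Lemma 3.1, the holomorphic function $\phi=F_1/F_0$ satisfies
$$|\phi|\le C\kappa e^{-(1-c\varepsilon)v},\qquad|\phi-1|\le C\kappa e^{-(1-c\varepsilon)u_j}\quad\text{on }Q_2.\tag{4.4}$$

4. *The derivative has both decay factors.* Let $\phi'=d\phi/dw$. Discs of radius $\varepsilon^2$ centered in $Q_1$ lie in $Q_2$. By Harnack's inequality, $u_j$ and $v$ vary on such a disc by a factor of at most $1+c\varepsilon$. Cauchy's estimate and (4.4) therefore give
$$|\phi'|\le C\kappa e^{-(1-c\varepsilon)\max(u_j,v)}\quad\text{on }Q_1.$$
With these constants, the subharmonic function
$$\Psi=\log|\phi'|+(1-c\varepsilon)u-\log(C\kappa)$$
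is at most $\min(u_j,v)$ on $Q_1$. So $\Psi\le S$ by Lemma 2.2(a), and $\Psi\le\varepsilon S$ on the lower side of $Q_1$. The maximum principle yields
$$\Psi\le S\Big(\varepsilon+\frac{2\beta}T+\frac{(\xi-\xi_0)^2-\beta^2}{T^2}\Big)\quad\text{on }Q_1,$$
because the bracket is harmonic, at least $\varepsilon$ on the lower side, and at least $1$ on the other sides. In particular $\Psi\le2\varepsilon S$ on $Q_0$, that is,
$$|\phi'|\le C\kappa\,e^{2\varepsilon S-(1-c\varepsilon)u}\quad\text{on }Q_0.\tag{4.5}$$

5. *Conclusion.* Divide $Q_0$ into at most $C$ closed rectangles of diameter at most $\varepsilon^2$. Those that meet $\gamma$ form a connected set, on which $u\ge(1-c\varepsilon)S$ by Harnack's inequality. By (4.5), the values of $\phi$ at the two ends of $\gamma$ differ by at most $C\kappa e^{-(1-c\varepsilon)S}$.

By (4.4), the same bound holds for $|\phi|$ at $w_0$, where $v\ge(1-2\varepsilon)S$. It also holds for $|\phi-1|$ at the other end, where $u_j=S$. Adding the three estimates gives $1\le C\kappa e^{-(1-c\varepsilon)S}$. ∎

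### 4.4 An Ingham Inequality and Examples

**Corollary 4.4.** *For every $\varepsilon\in(0,1)$ there are $A,C,K>0$ such that the following holds for confluent configurations whenever $\Delta\ge Am$. If all $m_j\le m$ and all gaps $d_{jk}$ are at least $\Delta$, then*
$$\sum_j\|y_j\|^2\le C\,e^{2(1+\varepsilon)\pi m^2/\Delta}\sum_{k\in\mathbb Z}|c_k(y)|^2,\qquad y\in E.$$
*For the frequencies $\omega_k=k\Delta$, $|k|\le K$, with multiplicities $m_k=m$, we have $\kappa_0\ge C^{-1}e^{(1-\varepsilon)\pi m^2/\Delta}$.*

*Proof.* We have $\eta^2\le\pi^2m^2/(3\Delta^2)$, so the configurations are $\delta$-admissible for large $A$. The lines $\operatorname{Re}z=\omega_j\pm\Delta/2$ separate $\omega_j$ from the other poles. At height $\Delta h$ on these lines,
$$u\le\frac{m^2}\Delta\sum_{k\in\mathbb Z}\frac h{(k+\frac12)^2+h^2}=\frac{\pi m^2}\Delta\tanh\pi h .$$
Thus $S_j\le\pi m^2/\Delta$, and Theorem 4.2 applies.

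For the equispaced configuration, $S_0\Delta/m^2$ depends only on $K$. As $K\to\infty$,
$$\frac\Delta{m^2}\,u\big(\Delta(x+ih)\big)\to\frac{\pi\sinh2\pi h}{\cosh2\pi h-\cos2\pi x}$$
locally uniformly in $\mathbb C_+$. The limit exceeds $\pi$ for $x=0$ and $x=1$, and it is at least $\pi\tanh\pi h$ everywhere. We join the discs at $\omega_0$ and $\omega_1$ by two vertical segments and a high horizontal one. This shows $S_0\Delta/m^2\to\pi$, and Theorem 4.3 applies. ∎

In the variables of [8], with purely imaginary $\lambda_j$ at mutual distance at least $D$, the exponent $\pi m^2/\Delta$ equals $m^2/(2PD)$.

**Example 4.5.** Let $M=2$, $\omega_1=0$ and $\omega_2=d>0$. The critical values of $R$ are $-(m_1\pm im_2)^2/d$. Hence $S_1=S_2=2m_1m_2/d$, and
$$\log\kappa_1=(2+o(1))\,\frac{m_1m_2}d\qquad\text{if}\quad\frac{\max(m_1,m_2)}d\to0\ \text{ and }\ \frac{m_1m_2}d\to\infty$$
in the confluent case. Additional terms only increase $u$. For equal multiplicities $m$ and minimal gap $\Delta$ we therefore have
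$$2m^2/\Delta\le\max_jS_j\le\pi m^2/\Delta .$$

**Example 4.6.** Uniform stability of all pairs of terms does not imply stability of the sum. Fix $\delta$ as in Theorems 4.2 and 4.3 for $\varepsilon=\frac12$, and let $L\ge3/\delta$. To each reduced fraction $a/q\in[0,1]$ with $q\le Q$ we assign a confluent term with
$$\omega_{a/q}=LQ^2\,a/q,\qquad m_{a/q}=\lfloor Q/q\rfloor .$$
For fixed $a/q$, each nonzero integer value of $aq'-a'q$ is taken by at most $2Q/q$ fractions $a'/q'$. Hence
$$\eta_{a/q}^2\le\frac{q^2}{L^2Q^2}\cdot\frac{2Q}q\cdot\frac{\pi^2}3\le\frac7{L^2}\le\delta^2 .$$
Every pair satisfies $m_jm_k/d_{jk}\le1/L$. By Example 4.5 and Theorem 4.2, all two-term subsums have condition numbers bounded independently of $Q$.

On the other hand, fix $h\in(0,1]$ and let $z=iLQ^2h$. Then $u_{0/1}(z)=1/(Lh)$, and $u_{a/q}(z)\ge h/(8Lq^2)$ for all fractions. The sum of $q^{-2}$ over all reduced fractions in $[0,1]$ diverges, so $v_{0/1}(z)\to\infty$ as $Q\to\infty$. Lemma 2.2(a) gives $\liminf S_{0/1}\ge1/(Lh)$ for every $h$. By Theorem 4.3, $\kappa_{0/1}\to\infty$.

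## 5 Recovery of the Frequencies

We now consider confluent configurations. For $y\in E$ let $\ell_j(y)$ be the coefficient of $t^{m_j-1}e^{i\omega_jt}$. The norm of this functional on $E_j$ is the leading coefficient $\Lambda_j$ of the orthonormal Legendre polynomial of degree $m_j-1$ on $[0,1]$. Put
$$\chi_j=\frac1{\Lambda_j}\sup_{y\in E\setminus\{0\}}\frac{|\ell_j(y)|}{\|y\|}\ge1 .$$

To interpret $\chi_j$, perturb all parameters of a sum with degrees $n_k$ by complex increments. The first-order change $dy$ ranges over the space $E$ with $m_k=n_k+2$, and $\ell_j(dy)=i\gamma_{j,n_j}\,d\omega_j$. The first-order condition number of $\omega_j$ is therefore $\chi_j\Lambda_j/|\gamma_{j,n_j}|$. Thus $\chi_j$ is the factor lost through the presence of the other terms.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that every confluent configuration with $\eta\le\delta$ satisfies*
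$$\big|\log\chi_j-2m_j\eta_j^2\big|\le\varepsilon\,m_j\eta^2+C,\qquad j=1,\dots,M.$$

*Proof.* We may assume $\omega_j=0$. Write $m=m_j$ and $\rho_0=\varepsilon^{1/3}m/\eta$. The half-annulus $\{z\in\mathbb C_+:\rho_0\le|z|\le3\rho_0\}$ avoids all $D_k$. On it we have $|z|\le3\varepsilon^{1/3}d_{jk}$ for $k\neq j$, and hence
$$|v_j-\eta_j^2\operatorname{Im}z|+\varepsilon u\le c\,\varepsilon^{1/3}\eta^2\operatorname{Im}z.\tag{5.1}$$
Below we apply Lemma 3.1 with multiplicity $m-1$ at the origin, omitting the origin if $m=1$. On the half-annulus this changes $u_j$ by at most $2m/|z|\le1$, which only affects $C$. Let $c_1$ be a large absolute constant, and let $L$ be the Legendre polynomial above.

1. *Upper bound.* Put $\tau=\eta_j^2+c_1\varepsilon^{1/3}\eta^2$. Let $f$ be the orthonormal Legendre polynomial of degree $m-1$ on $[\tau,1-\tau]$, extended by zero. For $y\in E$,
$$\int fy_j\,dt=(1-2\tau)^{m-1/2}\,\ell_j(y)/\Lambda_j .$$
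The function $e^{-i\tau z}F(z)$ is the transform of a function of norm one on $[0,1]$, and it is divisible by $z^{m-1}$. By Lemma 3.1,
$$|F|\le Ce^{-\tau\operatorname{Im}z-(1-c\varepsilon)u_j}\,\mathcal P\Phi$$
on the half-annulus, with $\|\Phi\|\le C$. The same bound holds for $e^{iz}\overline{F(\bar z)}=\pm F(z)$.

Use (4.2) with a regular radius in $[\rho_0,2\rho_0]$, together with Lemma 4.1. On the semicircles the exponents add up to
$$-\tau\operatorname{Im}z-(1-c\varepsilon)u_j+(1+c\varepsilon)u,$$
which is nonpositive by (5.1) and the choice of $c_1$. So (2.2) gives $|\int fy_j\,dt|\le C\|y\|$. Therefore $\chi_j\le C(1-2\tau)^{-m}$, and
$$\log\chi_j\le2m\eta_j^2+c\,\varepsilon^{1/3}m\eta^2+C.$$

2. *Lower bound.* Put $\tau=\eta_j^2-c_1\varepsilon^{1/3}\eta^2$. Since $\chi_j\ge1$, we may assume $\tau>0$. Choose $f\in L^2[0,1]$ with $\|f\|=\chi_j$ and $\int_0^1fy\,dt=\ell_j(y)/\Lambda_j$ on $E$. Its transform $F$ is divisible by $z^{m-1}$ and by all $q_k$, $k\ne j$. Since these zeros are real, the same holds for $F^\sharp(z)=e^{iz}\overline{F(\bar z)}$, the transform of $\overline{f(1-t)}$.

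Extend $f$ by zero and let $f_1(t)=(1-2\tau)f(\tau+(1-2\tau)t)$. Then
$$\int_{\mathbb R} f_1L\,dt=\int_0^1f(t)\,L\Big(\frac{t-\tau}{1-2\tau}\Big)dt=(1-2\tau)^{-(m-1)}.$$
With $z'=z/(1-2\tau)$, the transform of $f_1$ satisfies
$$F_1(z)=e^{-i\tau z'}F(z'),\qquad e^{iz}\overline{F_1(\bar z)}=e^{-i\tau z'}F^\sharp(z').$$

We apply (4.2) and Lemma 4.1 to $f_1$ and $y=L$, in the configuration consisting of the $j$th term alone. We take a radius in $[\rho_0,2\rho_0]$ that is regular for this configuration. We estimate $F(z')$ and $F^\sharp(z')$ by Lemma 3.1, using all their prescribed zeros. Now the exponents add up to
$$\tau\operatorname{Im}z'-(1-c\varepsilon)u(z')+(1+c\varepsilon)u_j(z).$$
Since $u_j(z)=u_j(z')/(1-2\tau)$ and $\tau\le\varepsilon$, this is nonpositive by (5.1). So (2.2) gives $(1-2\tau)^{-(m-1)}\le C\chi_j$, and $\log\chi_j\ge2m\tau-C$. ∎

**Example 5.2.** For equal multiplicities $m$ and minimal gap $\Delta$ we have
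$$m^2/\Delta^2\le\eta^2\le\pi^2m^2/(3\Delta^2).$$
If $\Delta/m$ is sufficiently large, then $\max_j\chi_j$ stays bounded exactly when $m^3/\Delta^2$ does. For two terms with $\Delta=m^{7/4}$ and $m\to\infty$, the factors $\chi_j$ are bounded, while $\kappa_j=\exp((2+o(1))m^{1/4})$. So neither term disturbs the frequency of the other by more than a constant factor to first order, and yet no method separates the terms stably.

## 6 Conclusions

Exact reconstruction from Fourier coefficients is possible for arbitrary multiplicities [8], but its stability has a limit that no algorithm can pass. For admissible configurations, Theorems 4.2 and 4.3 determine this limit term by term, up to a factor $1\pm\varepsilon$ in the exponent and a constant independent of the configuration. The largest exponent is the largest imaginary part of a critical value of $\sum_km_k^2/(\omega_k-z)$.

The lower bound for the terms holds for every method and every set of Fourier coefficients. The matching upper bound uses all coefficients and known frequencies, and Theorem 5.1 is a first-order statement. We have not shown that the algorithm of [8] attains these bounds. Strong damping and gaps below a large constant times the multiplicities are not covered.

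## References

[1] B. Adcock, A. C. Hansen, A. Shadrin, A stability barrier for reconstructions from Fourier samples, *SIAM J. Numer. Anal.* 52 (2014).

[2] S. A. Avdonin, S. A. Ivanov, Exponential Riesz bases of subspaces and divided differences, arXiv:math/0103160.

[3] D. Batenkov, Stability and super-resolution of generalized spike recovery, *Appl. Comput. Harmon. Anal.* 45 (2018).

[4] D. Batenkov, B. Diederichs, G. Goldman, Y. Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, *Linear Algebra Appl.* 609 (2021).

[5] D. Batenkov, G. Goldman, Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime, *Appl. Comput. Harmon. Anal.* 55 (2021).

[6] A. Borichev, A. Hartmann, K. Kellay, X. Massaneda, Geometric conditions for multiple sampling and interpolation in the Fock space, *Adv. Math.* 304 (2017).

[7] D. Coppersmith, T. J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* 23 (1992).

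[8] N. Derevianko, G. Plonka, Exact reconstruction of extended exponential sums using rational approximation of their Fourier coefficients, arXiv:2103.07743.

[9] N. Derevianko, G. Plonka, M. Petz, From ESPRIT to ESPIRA: Estimation of signal parameters by iterative rational approximation, arXiv:2106.15140.

[10] A. Eremenko, M. Sodin, The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory, *St. Petersburg Math. J.* 3 (1992).

[11] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[12] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936).

[13] N. K. Nikolski, *Treatise on the Shift Operator*, Springer, 1986.

[14] J. Ortega-Cerdà, K. Seip, Multipliers for entire functions and an interpolation problem of Beurling, *J. Funct. Anal.* 162 (1999).

[15] E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, *Ann. of Math.* 165 (2007).

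[16] R. Shah, J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135.
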